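\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{assumption}{H}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}{Remark}
\newcommand{\TV}{\mathrm{TATV}}
\newcommand{\CTV}{\mathrm{TCTV}}
\newcommand{\TL}{\mathrm{TL1}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Kc}{\mathbb{K}}
\newcommand{\Bx}{\mathbb{B}(\alpha)}
\newcommand{\Risk}{\mathrm{Risk}}
\newcommand{\op}{\mathrm{op}}
\begin{document}

\title{Minimax Rates for Dual Total-Variation Tensor Completion and a Separation from Both of Its Components}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Dual total variation penalizes both the $\ell_1$ norm (TATV) and the tensor nuclear norm (TCTV) of the gradient. In experiments it completes tensors better than either penalty alone, but the existing error bounds do not explain this. We determine, up to logarithmic factors, the minimax risk of exponential-family completion over bounded tensors of any order with normalized TATV at most $V$ and TCTV at most $W$. For third-order tensors and $n$ samples it is $\min\{Vn^{-1/3},(VW/n)^{1/2},W^{6/7}n^{-4/7}\}$, whatever the size of the tensor. The middle term can be polynomially smaller than the minimax risk under either constraint alone. The dual estimator attains the minimax rate whenever the TCTV constraint lowers it. We also find the rates of the two single-penalty estimators under their best tuning, and show that both can be polynomially slower. Finally, the gain does not require low rank. Over all bounded third-order tensors of bounded variation, the dual estimator has risk $\widetilde O(n^{-3/11})$ at every resolution, TCTV has risk $\widetilde\Theta(n^{-1/4})$, and TATV is inconsistent on fine grids. The main tool is a Sobolev-type inequality for TCTV whose constant does not depend on the grid.
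\end{abstract}

\noindent\emph{Keywords.} Tensor completion, dual total variation, tensor nuclear norm, exponential-family noise, minimax rate.

\bigskip
\noindent\textbf{Nomenclature}

\smallskip
\begin{tabular}{ll}
$d,\ N,\ n$ & Order, side length and sample size; $\Lambda:=\log n$\\
$G$ & Index set $(\mathbb Z/N\mathbb Z)^d$, identified with $\{0,\dots,N-1\}^d$\\
$\langle X,Z\rangle,\ (X,Z)$ & $\sum_x X(x)Z(x)$ and $N^{-d}\langle X,Z\rangle$\\
$\|X\|_p$ & Normalized norm $(N^{-d}\sum_x|X(x)|^p)^{1/p}$\\
$\Bx$ & $\{X\in\mathbb R^G:\|X\|_\infty\le\alpha\}$\\
Dyadic number & An element of $\{1,2,4,\dots\}$\\
$K$-cube & One of the $K^d$ cubes of side $N/K$ that partition $G$ ($K\le N$ dyadic)\\
$E_KX$ & The tensor obtained by averaging $X$ over each $K$-cube\\
$\lesssim,\ \gtrsim,\ \asymp$ & Comparison up to constants that depend only on $d$, $\alpha$ and the constants in H1--H3
\end{tabular}

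\section{Introduction}
Images and videos are often recovered from a few of their entries by penalizing the gradient. One may ask the gradient to be sparse, to have low rank, or both. This paper determines what is gained by asking for both.

\subsection{Notation and Problem Setup}
\paragraph{Notation}
Capital letters such as $X$ denote real tensors of order $d\ge2$ and size $N\times\dots\times N$, where $N$ is a power of two. The constants $c,C$ may change from line to line. The remaining symbols are listed in the Nomenclature.

\paragraph{Tensor Completion Problem}
We observe noisy values $Y_1,\dots,Y_n$ of an unknown $X^*\in\Bx$ at random positions $w_1,\dots,w_n$. An estimator $\hat X$ is judged by its mean squared error $\|\hat X-X^*\|_2^2$ over all $N^d$ entries.

\subsection{Related Work on Total-Variation Regularization}
The anisotropic version of total variation \cite{ROF}, here TATV, is the $\ell_1$ norm of the gradient. For a gradient with $s$ nonzero entries, Cai, Choi and Wei \cite{Cai} bound the error of TATV completion by $\sqrt{s/n}$, up to logarithms and an additive noise term.

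Correlated total variation \cite{Peng} and its tensor version TCTV \cite{Wang} use the nuclear norm of the gradient instead. The theory in \cite{Wang} concerns exact recovery of incoherent low-rank tensors. The experiments there go further: TCTV gives recognizable natural images from $0.5\%$ of the pixels, where the competing methods fail.

Cao, Chen, Zhao, Li and Cichocki \cite{Cao} add the two penalties, optionally through the transformed $L_1$ function, and call the result TDTV. In their experiments it outperforms both components. For cubic third-order tensors of tubal rank $r$ their error bound has order $Nrs^2\log N/n$. Their lower bound has order $rN^2/n$ and is proved over a class with no constraint on the gradient. They leave open the complexity of the hypothesis space defined by the two penalties.

\subsection{Our Motivation and Contribution}
An interface that crosses a third-order tensor already gives $s\gtrsim N^2$. The bound of \cite{Cao} then exceeds the trivial bound even when $n=N^3$. So it is not known whether TDTV is optimal, whether it improves on its components, or whether it is consistent for a tensor with one oblique edge. Our contributions are as follows.
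\begin{itemize}
\item We find the minimax rate under simultaneous bounds $V$ on TATV and $W$ on TCTV. For $d\ge3$ it has a regime in which the two constraints together are polynomially stronger than either one. TDTV attains the rate in that regime (Theorems~\ref{t2} and~\ref{t3}).
\item We prove lower bounds for each single-penalty estimator that hold for every tuning and match our upper bounds. They give a polynomial separation from TDTV, even when a small constant fraction of the entries is sampled (Theorem~\ref{t4}).
\item We show that no low-rank assumption is needed. With $W=\infty$, TDTV is consistent from $V^d\,\mathrm{polylog}\,n$ samples, which is optimal up to logarithms. TATV needs order $VN^{d-1}$ samples.
\end{itemize}
Table~\ref{tab} gives the third-order rates. Section~II reviews related work, Section~III gives definitions, and Section~IV states the results. The proofs are in the appendices.

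\begin{table}[h]
\centering
\caption{Worst-case risks for $d=3$ and $n\le c_0N^3$, up to powers of $\log n$. Here $\delta=Vn^{-1/3}$ and $\gamma=Wn^{-2/3}$. The entry marked $\dagger$ is sharp among tunings that satisfy \eqref{G} and \eqref{H}. The other estimator entries are sharp among all tunings.}
\label{tab}
\begin{tabular}{lcccc}\toprule
Regime & Minimax & TDTV & TCTV alone & TATV alone\\\midrule
$\delta^{7/5}\le\gamma\le\delta$ & $(VW/n)^{1/2}$ & $(VW/n)^{1/2}$ & $W^{6/7}n^{-4/7}$ & $\min\{1,VN^2/n\}$\\
$W=\infty$ & $\delta$ & $\min\{\delta^{9/11},VN^2/n\}^{\dagger}$ & $\delta^{3/4}$ & $\min\{1,VN^2/n\}$\\\bottomrule
\end{tabular}
\end{table}

\section{Related Works}
\subsection{Continuous-Valued Data}
For fully observed grids, the worst-case risk of total-variation denoising is known up to logarithms \cite{HR,SWT}, and finer results are available for particular images \cite{CG,Zhang}. For scattered samples, the minimax rate $n^{-1/d}$ over bounded functions of bounded variation is attained, up to logarithms, by estimators adapted to the sample spacing \cite{HGT}. The first term of our minimax rate is this known one.

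Koltchinskii and Rangel \cite{KR} estimate smooth kernels of a given rank, using the nuclear norm of the kernel itself together with a Sobolev penalty. Oymak et al.\ \cite{Oymak} show that, for exact recovery of simultaneously structured signals from generic measurements, a sum of norms does not improve on the order of the best single norm. We show that the situation is different for noisy completion with the two gradient norms.

\subsection{Discrete-Valued Data}
Lafond \cite{Lafond} analyzes low-rank matrix completion under exponential-family noise. Feng et al.\ \cite{Feng} treat Poisson completion with TCTV, and \cite{Cao} treats general exponential families. These bounds are stated in terms of the rank and the side lengths. Our minimax rate involves neither.

\section{Preliminaries}
\begin{definition}[tensor nuclear and spectral norms \cite{Qin}]
For $\omega\in(\mathbb Z/N\mathbb Z)^{d-2}$, define the $N\times N$ Fourier slice
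\[
X^{[\omega]}=N^{-(d-2)}\sum_y X(:,:,y)\,e^{-2\pi i\,\omega\cdot y/N}.
\]
Set $\|X\|_\circledast=\sum_\omega\|X^{[\omega]}\|_*$ and $\|X\|_\op=\max_\omega\|N^{d-2}X^{[\omega]}\|$. For $d=2$ these are the matrix nuclear and spectral norms.
\end{definition}
Frequencies are represented in $(-N/2,N/2]$. Parseval's identity gives
\begin{equation}\label{dual}
|\langle Z,X\rangle|\le\|Z\|_\op\|X\|_\circledast,\qquad
\sum_\omega\|X^{[\omega]}\|_F^2=N^2\|X\|_2^2 .
\end{equation}

\begin{definition}[the two total variations]
Let $\nabla_kX(x)=X(x+e_k)-X(x)$, with periodic boundary as in \cite{Wang}. Set
\[
\TV(X)=N^{1-d}\sum_{k=1}^d\sum_x|\nabla_kX(x)|,\qquad
\CTV(X)=\sum_{k=1}^d\|\nabla_kX\|_\circledast .
\]
Let $\TL_a(t)=(1+a)t/(a+t)$ for $0<a<\infty$, and $\TL_\infty(t)=t$. As in \cite{Cao}, $\TV_a$ and $\CTV_a$ are obtained by applying $\TL_a$ to each $|\nabla_kX(x)|$ and to each singular value of $(\nabla_kX)^{[\omega]}$, respectively.
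\end{definition}
Both seminorms are invariant under cyclic shifts. The factor $N^{1-d}$ makes the TATV of a discretized shape comparable to its surface area. Compared with \cite{Cao}, we use periodic differences, fix the transform to be the Fourier transform normalized as above, and move constant factors into the tuning parameters.

\section{Sharp Guarantees for Completion with Exponential-Family Noise}
\subsection{Observation Model}
The pairs $(w_i,Y_i)$ are i.i.d. The position $w_i$ has law $(\pi_x)_{x\in G}$. Given $w_i$, the response has density $h(y)\exp(\zeta y-F(\zeta))$ with $\zeta=X^*(w_i)$. Thus $\xi_i=Y_i-F'(\zeta)$ has conditional mean $0$ and variance $F''(\zeta)$.
\begin{assumption}
$0<\underline\sigma^2\le F''\le\overline\sigma^2$ on $[-\alpha,\alpha]$.
\end{assumption}
\begin{assumption}
$\mu^{-1}\le N^d\pi_x\le\mu$ for all $x\in G$.
\end{assumption}
\begin{assumption}
$\E[\exp(|\xi_i|/\beta)\mid w_i]\le e$ for every $X^*\in\Bx$.
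\end{assumption}
These assumptions hold throughout. They cover Gaussian, Poisson and logistic one-bit observations.

\subsection{The Estimator and Its Hypothesis Space}
For deterministic $\lambda_g,\lambda_h\ge0$, let $R_a=\lambda_g\CTV_a+\lambda_h\TV_a$ and $R=R_\infty$. The TDTV$_a$ estimator of \cite{Cao} is any measurable global minimizer
\begin{equation}\label{est}
\hat X\in\arg\min_{X\in\Bx}\ \Phi(X)+R_a(X),\qquad
\Phi(X)=\frac1n\sum_{i=1}^n\big[F(X(w_i))-Y_iX(w_i)\big].
\end{equation}
For $a=\infty$ this is a convex program. We study
\[
\Kc(V,W)=\{X\in\Bx:\TV(X)\le V,\ \CTV(X)\le W\},\qquad
\Risk(\lambda_g,\lambda_h)=\sup_{X^*\in\Kc(V,W)}\E\|\hat X-X^*\|_2^2 .
\]
We always assume $n_0\le n\le N^d$, $V_0\le V\le n^{1/d}$ and $1\le W\le\infty$, where $n_0$ and $V_0$ are sufficiently large constants. Put
\begin{equation}\label{psi}
\delta=Vn^{-\frac1d},\qquad \gamma=Wn^{-\frac{d+1}{2d}},\qquad
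\psi=\min\Big\{\delta,\ \delta^{\frac1{d-1}}\gamma^{\frac{d-2}{d-1}},\ \gamma^{\frac{2d}{2d+1}}\Big\},\qquad
\theta=\min\Big\{\delta^{\frac d{d+1}},\ \gamma^{\frac{2d}{2d+1}}\Big\},
\end{equation}
with $\gamma^0=1$. Note that $\delta\le1$, and that $\psi=\delta$ when $\gamma\ge\delta$.

\subsection{Upper Bound Analysis}
Changing one entry by $1$ changes TATV by at most $2dN^{1-d}$. On a fine grid, TATV can therefore fit the data almost for free by placing a spike at each sample. The next inequality shows that TCTV cannot.

\begin{proposition}\label{p1}
For all $d$, $N$ and $X$, we have $\|X-E_1X\|_\infty\le32\pi\,\CTV(X)$.
\end{proposition}

A randomized local form of this inequality lets TCTV control the noise at scales finer than $1/L$, for a freely chosen $L$. TATV controls the coarser scales.

\begin{theorem}\label{t1}
There is a constant $C_0\ge1$ such that the following holds. Let $a\ge\max\{1,2\alpha\}$, and if $\lambda_g>0$ let also $a\ge\min\{2\alpha N,C_0/\lambda_g\}$. Let $L\le\min\{n,N\}$ be dyadic, and suppose that
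\begin{equation}\label{G}
L=N\qquad\text{or}\qquad\lambda_g\ge C_0\Lambda^2(nL)^{-1/2}.
\end{equation}
Then for all $X^*,X_0\in\Bx$, with $\varrho=L^d/n$,
\begin{equation}\label{oracle}
\E\big[\|\hat X-X^*\|_2^2+R_a(\hat X)\big]\lesssim\|X_0-X^*\|_2^2+R(X_0)+\varrho .
\end{equation}
If in addition
\begin{equation}\label{H}
\lambda_h\ge C_0\Lambda^2\big(L^{d/2-1}n^{-1/2}+L^{d-1}n^{-1}\big),
\end{equation}
then \eqref{oracle} holds with $\varrho=1/n$.
\end{theorem}

\begin{theorem}\label{t2}
Let $\max\{1,2\alpha,\min\{2\alpha N,n\}\}\le a\le\infty$. Each bound below holds for an explicit tuning that does not depend on $X^*$.
\begin{enumerate}
\item[(i)] If $\gamma\le\delta$, then $\Risk(\lambda_g,\lambda_h)\lesssim\Lambda^2\psi$.
\item[(ii)] For every $W\le\infty$, $\Risk(\lambda_g,\lambda_h)\lesssim\Lambda^2\min\{\delta^{d^2/(d^2+d-1)},\,VN^{d-1}/n\}$.
\item[(iii)] $\Risk(\lambda_g,0)\lesssim\Lambda^2\theta$ and $\Risk(0,\lambda_h)\lesssim\Lambda^2\min\{1,VN^{d-1}/n\}$.
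\end{enumerate}
\end{theorem}
\begin{proof}
Proposition~\ref{p1} is proved in Appendix~A, and Theorems~\ref{t1} and~\ref{t2} in Appendix~B.
\end{proof}

\begin{remark}
Suppose that the gradient of $X^*$ has at most $s\ge1$ nonzero entries and $n\ge N$. Theorem~\ref{t1} with $L=N$, $\lambda_g=0$ and $X_0=X^*$ gives risk $\lesssim\Lambda^2s/n$. Up to logarithms, this is smaller than the bound of \cite{Cao} by the factor $Nrs$. When $s\asymp N^{d-1}$, Theorem~\ref{t2}(ii) also gives $\Lambda^2n^{-d/(d^2+d-1)}$, for any rank and any $N$.
\end{remark}

\subsection{Lower Bound Analysis}
The first result concerns all estimators.

\begin{theorem}\label{t3}
With the infimum taken over all measurable functions of the data,
\[
\psi\ \lesssim\ \inf_{\tilde X}\sup_{X^*\in\Kc(V,W)}\E\|\tilde X-X^*\|_2^2\ \lesssim\ \Lambda^2\psi .
\]
In particular, TDTV is minimax up to the factor $\Lambda^2$ whenever $\gamma\le\delta$, and hence whenever $\psi<\delta$.
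\end{theorem}

The second result shows that parts (ii) and (iii) of Theorem~\ref{t2} describe the estimators correctly.

\begin{theorem}\label{t4}
There is a constant $c_0>0$ such that the following statements hold.
\begin{enumerate}
\item[(i)] Let $n\le c_0N^d$ and $W^2\ge Vn^{1/d}$. For every $a\in(0,\infty]$ and every $\lambda_h>0$,
\[\Risk(0,\lambda_h)\gtrsim\min\{1,VN^{d-1}/n\}.\]
\item[(ii)] For $a=\infty$ and every $\lambda_g>0$, $\Risk(\lambda_g,0)\gtrsim\Lambda^{-11d}\theta$.
\item[(iii)] Let $a=W=\infty$. If \eqref{G} and \eqref{H} hold for some dyadic $L\le\min\{n,N\}$, then
\[\Risk(\lambda_g,\lambda_h)\gtrsim\Lambda^{-3}\min\{\delta^{d^2/(d^2+d-1)},\,VN^{d-1}/n\}.\]
\end{enumerate}
\end{theorem}

\begin{remark}[separation]
Let $d=3$, $n\le c_0N^3$ and $\delta^{7/5}\le\gamma\le\delta$. Then $\gamma^2\ge\delta^3\ge\delta n^{-2/3}$, so the condition on $W$ in part (i) holds. Up to logarithms, TDTV has the minimax risk $\sqrt{\delta\gamma}$, TATV has risk at least $\delta$, and TCTV has risk at least $\gamma^{6/7}$. For example, let $V\asymp1$.
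\begin{itemize}
\item With $W=n^{1/3}$ and $n=N^2$, the rates of TDTV, TCTV and TATV are $n^{-1/3}$, $n^{-2/7}$ and $1$.
\item With $W=n^{5/18}$ and $n\asymp N^3$, TDTV has rate $n^{-13/36}$, while each component has rate $n^{-1/3}$.
\end{itemize}
For $W=\infty$ and $V\asymp1$ there is a polynomial separation in every order $d\ge2$, as soon as $n\le N^{d-1/(d+1)-\epsilon}$ for a fixed $\epsilon>0$.
\end{remark}

The bound of \cite{Cao} weakens as $a$ decreases. For guarantees that are uniform in $N$, some growth of $a$ is necessary.

\begin{proposition}\label{p2}
Let $W=\infty$, $a<\infty$ and $N\ge C(n^2+a)$. Then $\Risk(\lambda_g,\lambda_h)\gtrsim(1+a)^{-2}$ for every $(\lambda_g,\lambda_h)\ne(0,0)$.
\end{proposition}
\begin{proof}
Theorem~\ref{t3} is proved in Appendix~C, and Theorem~\ref{t4} and Proposition~\ref{p2} in Appendix~D.
\end{proof}

\subsection{Discussion on Proof Techniques}
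The analyses in \cite{HR,Cao} pass the whole noise tensor through a pseudoinverse of the difference operator and dominate it by one penalty. We instead split the noise by scale. Against TATV, the noise at scale $1/K$ has size about $K^{d/2-1}n^{-1/2}+K^{d-1}/n$, which grows with $K$. Against TCTV it has size about $(nK)^{-1/2}$, which decreases with $K$. Each penalty can therefore be much smaller than it would have to be alone.

The TCTV estimate spreads each sample over a cube by a flow, a discrete form of the Riesz-potential proof of Poincar\'e's inequality. The key observation is that every Fourier slice of this flow is dominated by Hilbert's matrix. The use of an offset in symmetrization follows \cite{LRS}, and the contraction step follows \cite{MZ}. The collapse of first-order penalties into spikes is known in semi-supervised learning \cite{NSZ}; Theorem~\ref{t4}(i) quantifies it for TATV.

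\section{Conclusion}
We have determined the minimax rate over the hypothesis space of dual total variation and shown that TDTV can be polynomially better than both of its components. Part of the gain persists at full rank, because the nuclear norm of the gradient makes isolated spikes expensive.

Some questions remain. For $\gamma>\delta$ we do not show that TDTV is minimax, and Theorem~\ref{t4}(iii) does not cover tunings that violate \eqref{G} or \eqref{H}. The logarithmic factors are not optimized. Unequal side lengths and other transforms are not treated.

\appendices
\section{Auxiliary Lemmas}
We use two published inequalities.
\begin{itemize}
\item \emph{Hilbert's inequality} \cite[Ch.~IX]{HLP}. The matrix $(1/(1+i+j))_{i,j\ge0}$ has spectral norm at most $\pi$.
\item \emph{Bernstein's inequality} \cite[Thm.~6.2]{Tropp}. Let $H_1,\dots,H_m$ be independent centered Hermitian $D\times D$ matrices with $\E H_i^p\preceq\frac{p!}{2}B^{p-2}vI$ for all integers $p\ge2$. Then
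\[\mathbb P\Big(\lambda_{\max}\Big(\sum_i H_i\Big)\ge t\Big)\le D\exp\Big(-\frac{t^2/2}{mv+Bt}\Big).\]
\end{itemize}
Let $u_w^K$ be the uniform probability distribution on the $K$-cube containing $w$, so that $(E_KX)(w)=\langle u_w^K,X\rangle$.

\begin{lemma}\label{l1}
For dyadic $L\le L'\le N$ and $w\in G$, there are tensors $\phi_{w,k}^{L,L'}$, supported in the $L$-cube of $w$, such that for all $X$
\[
(E_{L'}X-E_LX)(w)=\sum_{k=1}^d\langle\phi_{w,k}^{L,L'},\nabla_kX\rangle,
\qquad\|\phi_{w,k}^{L,L'}\|_\op\le32\pi .
\]
\end{lemma}
\begin{proof}
Fix a dyadic $K<N$ and put $b=N/(2K)$. Write $u_w^K=\bigotimes_lp_l$ and $u_w^{2K}=\bigotimes_lp_l'$, with uniform probability vectors on intervals of length $2b$ and $b$. The vector $p_k'-p_k$ takes the opposite values $\pm1/(2b)$ on the two halves of the longer interval. Let $\tau_k$ be minus its partial sum on that interval, and zero elsewhere. Then $\nabla^T\tau_k=p_k'-p_k$ and $|\tau_k|\le1/2$. Define
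\[
\phi^K_{w,k}=b\cdot p_1'\otimes\dots\otimes p_{k-1}'\otimes(\tau_k/b)\otimes p_{k+1}\otimes\dots\otimes p_d,
\qquad\phi_{w,k}^{L,L'}=\sum_{L\le K<L'}\phi_{w,k}^K,
\]
where $K$ runs over dyadic numbers. Telescoping gives $u_w^{2K}-u_w^K=\sum_k\nabla_k^T\phi^K_{w,k}$, and the identity follows.

Each of the $d$ factors $p$ above is supported on a side of the $K$-cube, is affine on both halves of that side, and satisfies
\begin{equation}\label{factors}
\max|p|\le1/b,\qquad \sum|p|\le1,\qquad\sum|\nabla p|\le2/b .
\end{equation}
Hence every entry of $N^{d-2}(\phi^K_{w,k})^{[\omega]}$ has modulus at most $1/b=2K/N$. Put $i=|x_1-w_1|$ and $j=|x_2-w_2|$, where subscripts denote coordinates. The entry at $(x_1,x_2)$ vanishes unless $N/K\ge1+\max\{i,j\}$. Summing over $K$ bounds it by $8/(1+i+j)$. Split the slice into four quadrants around $(w_1,w_2)$ and apply Hilbert's inequality to each.
\end{proof}
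Taking $L=1$ and $L'=N$ and using \eqref{dual} proves Proposition~\ref{p1}.

\begin{lemma}\label{l2}
Let $(w_i,\eta_i)$, $i\le m$, be i.i.d., with $m\ge2$. Suppose that $w_i$ satisfies H2, $\E[\eta_i\mid w_i]=0$ and $\E[e^{|\eta_i|/C}\mid w_i]\le e$. Write $S(X)=m^{-1}\sum_i\eta_iX(w_i)$. Let $L\le L'\le N$ be dyadic with $L\le m$. Each of (a) and (b) holds, simultaneously for all $X$, with probability at least $1-m^{-2}$, and (c) always holds.
\begin{enumerate}
\item[(a)] $|S(E_{L'}X-E_LX)|\lesssim\log^2m\,(mL)^{-1/2}\,\CTV(X)$.
\item[(b)] $|S(E_LX-E_1X)|\lesssim\log^2m\,(L^{d/2-1}m^{-1/2}+L^{d-1}m^{-1})\,\TV(X)$.
\item[(c)] $|S(E_LX)|\le\Gamma_L\|X\|_2$, where $\Gamma_L$ does not depend on $X$ and $\E\Gamma_L^2\lesssim L^d/m$.
\end{enumerate}
\end{lemma}
\begin{proof}
Each probabilistic bound below fails with probability at most $m^{-C'}$, where $C'$ can be made as large as needed by enlarging the constants. In particular, $\max_i|\eta_i|\lesssim\log m$.

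(a) By Lemma~\ref{l1} and \eqref{dual}, it suffices to prove
$\|\sum_i\eta_i\phi_{w_i,k}^{L,L'}\|_\op\lesssim\log^2m\sqrt{m/L}$ for each $k$.
Let $M$ be the smaller of $L'$ and the first dyadic number that is at least $m$. Then $L\le M<2m$. We split $\phi^{L,L'}=\phi^{L,M}+\phi^{M,L'}$.

\emph{Fine scales.} The term $\phi^{M,L'}$ vanishes unless $M\ge m$. The matrix $A_i=N^{d-2}(\phi_{w_i,k}^{M,L'})^{[\omega]}$ has norm at most $32\pi$. It is supported on $I_i\times J_i$, the first two sides of the $M$-cube of $w_i$. A given interval occurs among the $I_i$, or among the $J_i$, a binomial number of times with mean at most $\mu$. By a union bound over the $M$ intervals, all these counts are $\lesssim\log m$. For unit vectors $u,v$, Cauchy--Schwarz now gives, for all $\omega$ at once,
\[
\Big|\sum_i\eta_iu^*A_iv\Big|\lesssim\log m\sum_i\|u_{I_i}\|\,\|v_{J_i}\|\lesssim\log^2m .
\]

\emph{Remaining scales.} Let now $A_i=N^{d-2}(\phi_{w_i,k}^{L,M})^{[\omega]}$. By \eqref{factors} and summation by parts, each factor of $\phi^K_{w,k}$ satisfies
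\[\Big|\sum_yp(y)e^{-2\pi i\nu y/N}\Big|\le\frac{2/b}{4|\nu|/N}=\frac K{|\nu|},\qquad 0<|\nu|\le N/2 .\]
The first two factors have Euclidean norm at most $b^{-1/2}$. Therefore $\|A_i\|\le M/|\omega|_\infty$. If $|\omega|_\infty>2m^2$, it follows that $\|\sum_i\eta_iA_i\|\le\max_i|\eta_i|$.

Fix one of the at most $(4m^2+1)^{d-2}$ other frequencies. The rows and columns of all $A_i$ are affine on each of the $M$ intervals of length $N/M$. So the Hermitian dilations
$H_i=\eta_i\bigl(\begin{smallmatrix}0&A_i\\A_i^*&0\end{smallmatrix}\bigr)$
act on a fixed space of dimension at most $4M$. Let $\Pi_i$ be the direct sum of the coordinate projections onto the first two sides of the $L$-cube of $w_i$. Then $H_i^p\preceq(32\pi|\eta_i|)^p\Pi_i$ and $\E\Pi_i\preceq(\mu/L)I$. Hence $\E H_i^p\preceq p!\,C^pL^{-1}I$. Bernstein's inequality and a union bound over $\omega$ give
$\|\sum_i\eta_iA_i\|\lesssim\sqrt{(m/L)\log m}+\log m$. Since $L\le m$, this proves (a).

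(b) The tensor $\phi^K_{w,k}$ depends only on the $2K$-cube of $w$. It is supported in the $K$-cube of $w$, and its entries are at most $(2K/N)^{d-1}$ in modulus. Thus
\[
m|S(E_{2K}X-E_KX)|\lesssim K^{d-1}\max_Q\Big|\sum_{w_i\in Q}\eta_i\Big|\ \TV(X),
\]
where $Q$ runs over the $2K$-cubes. There are at most $2m^d$ such cubes over all dyadic $K<L$. By the scalar Bernstein inequality, the maximum is $\lesssim\sqrt{mK^{-d}\log m}+\log m$ for all these $K$. Sum over $K$.

(c) Let $s_Q=m^{-1}\sum_{w_i\in Q}\eta_i$ for each $L$-cube $Q$, and let $\Gamma_L^2=L^d\sum_Qs_Q^2$. The inequality is Cauchy--Schwarz, and $\E\Gamma_L^2=L^d\E\eta_1^2/m$.
\end{proof}

We next bound TCTV from above. Write $|X|_j=\max_k\|(N\nabla_k)^jX\|_2$.

\begin{lemma}\label{l3}
If the mode-$1$ unfolding of $X$ has rank at most $\rho$, then for every real $K\ge1$,
\[
\CTV(X)\lesssim\min\{\rho,K\}^{1/2}K^{(d-2)/2}\big(|X|_1+K^{-d}|X|_{d+1}\big).
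\]
\end{lemma}
\begin{proof}
Use the Fourier transform in all $d$ modes to write $X=\sum_{j\ge0}Z_j$. Here $Z_0$ contains the frequencies with $|\nu|_\infty\le K$, and $Z_j$ those with $2^{j-1}K<|\nu|_\infty\le2^jK$. Projection onto a cube of frequencies acts mode by mode, so $\nabla_kZ_j$ has mode-$1$ rank at most $2\rho$. It also has $\lesssim(2^jK)^{d-2}$ nonzero Fourier slices, each of rank $\lesssim2^jK$. By Cauchy--Schwarz and \eqref{dual},
\[
\CTV(Z_j)\lesssim\min\{\rho,2^jK\}^{1/2}(2^jK)^{(d-2)/2}|Z_j|_1 .
\]
The symbol of $N\nabla_k$ has modulus between $4|\nu_k|$ and $2\pi|\nu_k|$. Hence $|Z_0|_1\le|X|_1$, and $|Z_j|_1\lesssim(2^jK)^{-d}|X|_{d+1}$ for $j\ge1$. The sum over $j$ converges geometrically.
\end{proof}

\begin{lemma}\label{l4}
Let $B=\|X\|_\infty\TV(X)$. For every real $K\ge1$ there is an average $X_K$ of cyclic shifts of $X$ such that
\[
\|X_K-X\|_2^2\lesssim B/K,\qquad\CTV(X_K)\lesssim B^{1/2}K^{d/2}.
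\]
In particular, $\|X_K\|_\infty\le\|X\|_\infty$ and $\TV(X_K)\le\TV(X)$.
\end{lemma}
\begin{proof}
Suppose first that $K\le N$. Let $b=\lceil N/K\rceil$, let $T_k$ be the unit shift in mode $k$, and put $A_k=b^{-1}\sum_{j=0}^{b-1}T_k^j$. Set $X_K=\prod_kA_k^{d+1}X$. Any shift $T$ by at most $(d+1)b$ in each mode satisfies
$\|TX-X\|_2^2\le2\|X\|_\infty\|TX-X\|_1\lesssim B/K$. This gives the first bound. Since $\nabla_kA_k=(T_k^b-I)/b$, it also gives $|X_K|_j\lesssim K^j(B/K)^{1/2}$ for $1\le j\le d+1$. Apply Lemma~\ref{l3}. For $K>N$, take $X_K=X_N=X$.
\end{proof}

Fix a smooth $g:\mathbb R\to[0,1]$ that equals $1$ on $[-\frac12,\frac12]$ and is supported in $(-1,1)$. The \emph{bump} with center $w\in G$ and radius $r\in[\frac12,\frac N2]$ is the tensor $\prod_kg((x_k-w_k)/r)$, with differences taken in $(-N/2,N/2]$. For dyadic $K\le N/4$, each $K$-cube $Q$ carries a bump $b_Q$ of radius $N/(2K)$. These have disjoint supports and $\|b_Q\|_2^2\asymp K^{-d}$.

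\begin{lemma}\label{l5}
Let $Z$ be a linear combination of $m$ disjointly supported bumps of radius $r=N/(2K)$, with coefficients of modulus at most $A$. Suppose that their centers have at most $\rho$ distinct first coordinates. Then
\[
\TV(Z)\lesssim AmK^{1-d},\qquad\CTV(Z)\lesssim A\sqrt{m\min\{\rho,K\}} .
\]
\end{lemma}
\begin{proof}
For $j\le d+1$, the $j$-th difference of a bump is $\lesssim r^{-j}$ and has $\lesssim r^d$ nonzero entries. At most $j+1$ of these differences are nonzero at any one point. This gives the first bound and $|Z|_j\lesssim AK^j(m/K^d)^{1/2}$. The mode-$1$ rank is at most $\rho$, so Lemma~\ref{l3} applies.
\end{proof}

\section{Proofs of Theorems 1 and 2}
\begin{proof}[Proof of Theorem~\ref{t1}]
For $a\ge1$ we have $\frac12\min\{t,a\}\le\TL_a(t)\le2t$. On $\Bx$, gradient entries are at most $2\alpha$, and the singular values of gradient slices are at most $2\alpha N$. The assumptions on $a$ therefore give
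\[
\tfrac12\bar R\le R_a\le2R\quad\text{on }\Bx,\qquad\text{where }\bar R=\min\{R,C_0\}.
\]
The function $\bar R$ is even and subadditive.

Let $\bar\Phi=\E\Phi$. By H1 and H2, there is $c_1>0$ such that on $\Bx$
\[c_1\|X-X^*\|_2^2\le\bar\Phi(X)-\bar\Phi(X^*)\le C\|X-X^*\|_2^2 .\]
Put
\[
D(X)=(\bar\Phi-\Phi)(X)-(\bar\Phi-\Phi)(X_0),\qquad
q(X)=\tfrac{c_1}4\|X-X_0\|_2^2+\tfrac14\bar R(X-X_0).
\]
Comparing $\hat X$ with $X_0$ in \eqref{est} gives
\[
c_1\|\hat X-X^*\|_2^2+R_a(\hat X)\le C\|X_0-X^*\|_2^2+2R(X_0)+D(\hat X).
\]
Also, $q(\hat X)$ is at most half the left side plus $\frac{c_1}2\|X_0-X^*\|_2^2+\frac14R(X_0)$. It therefore suffices to prove $\E\sup_{\Bx}(D-q)\lesssim\varrho$.

Let $\ell_i(t)=F(t)-Y_it$, and let $\varepsilon_i$ be independent random signs. Symmetrize with an independent copy of the sample, assigning $q/2$ to each copy. This gives
\[
\E\sup_X(D-q)\le\E\sup_X\Big\{\frac2n\sum_i\varepsilon_i\big[\ell_i(X(w_i))-\ell_i(X_0(w_i))\big]-q(X)\Big\}.
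\]
On $[-\alpha,\alpha]$, $\ell_i$ is Lipschitz with constant $\kappa_i=|\xi_i|+2\alpha\overline\sigma^2$. For any bounded functions $f_0,f_1$,
\[
\E_\varepsilon\sup_X\{f_0(X)+\varepsilon f_1(X)\}=\tfrac12\sup_{X,X'}\{f_0(X)+f_0(X')+|f_1(X)-f_1(X')|\}.
\]
Conditionally on the data, we may thus replace $\ell_i(t)$ by $\kappa_it$, one index at a time, without decreasing the expectation. With $\eta_i=\varepsilon_i\kappa_i$ and $S$ as in Lemma~\ref{l2} for $m=n$,
\begin{equation}\label{off}
\E\sup_X(D-q)\le\E\sup_X\{2S(X-X_0)-q(X)\}.
\end{equation}

Write $\Delta=X-X_0=(\Delta-E_L\Delta)+E_L\Delta$. Apply Lemma~\ref{l2}(a) with $L'=N$ to the first part, which vanishes if $L=N$. Under \eqref{G} alone, apply (c) to $E_L\Delta$ and set $\Gamma=\Gamma_L$. If \eqref{H} also holds, apply (b) to $E_L\Delta-E_1\Delta$ and (c) to $E_1\Delta$, and set $\Gamma=\Gamma_1$. In both cases $\E\Gamma^2\lesssim\varrho$. For large $C_0$, with probability at least $1-3n^{-2}$, every $X\in\Bx$ satisfies both
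\[
2S(\Delta)\le\tfrac14R(\Delta)+2\Gamma\|\Delta\|_2
\qquad\text{and}\qquad
2S(\Delta)\le\frac{4\alpha}n\sum_i|\eta_i|\le\frac{C_0}4 .
\]
On this event the supremum on the right of \eqref{off} is at most $4\Gamma^2/c_1$. On the complement it is at most $4\alpha n^{-1}\sum_i|\eta_i|$, which contributes $\lesssim1/n$ by Cauchy--Schwarz.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t2}]
We use two choices of $X_0$ in \eqref{oracle}. The first is $X^*$. The second, for $\lambda_g>0$, is $X^*_K$ from Lemma~\ref{l4} with $K=(V/\lambda_g^2)^{1/(d+2)}$. They give
\begin{equation}\label{two}
\Risk\lesssim\lambda_hV+\min\big\{\lambda_gW,\ (\lambda_g^2V^{d+1})^{1/(d+2)}\big\}+\varrho .
\end{equation}
If $K<1$, the second entry of the minimum is $V/K>1$, so that bound is trivial.

Given $t$ with $1\le tn^{1/d}\le\min\{n,N\}$, let $L$ be the largest dyadic number at most $tn^{1/d}$. Set $\lambda_g=C_0\Lambda^2(nL)^{-1/2}$. Then $C_0/\lambda_g\le n$, so the condition on $a$ holds. Take either $\lambda_h=0$ or equality in \eqref{H}. Then \eqref{two} becomes, respectively,
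\begin{align}
\Lambda^{-2}\Risk(\lambda_g,0)&\lesssim t^d+\min\big\{\gamma t^{-1/2},\ \delta^{\frac{d+1}{d+2}}t^{-\frac1{d+2}}\big\},\label{ua}\\
\Lambda^{-2}\Risk(\lambda_g,\lambda_h)&\lesssim\delta\,(t^{d/2-1}+t^{d-1})+\min\big\{\gamma t^{-1/2},\ \delta^{\frac{d+1}{d+2}}t^{-\frac1{d+2}}\big\}.\label{ub}
\end{align}

(iii) Since $V,W\ge1$, we have $n^{-3/5}\le\theta\le1$. So $t=\theta^{1/d}$ is allowed, and \eqref{ua} gives the first claim. The second is trivial if $N>n$. Otherwise take $L=N$, $\lambda_g=0$ and equality in \eqref{H}. As $n\le N^d$, this gives $\lambda_h\lesssim\Lambda^2N^{d-1}/n$.

(i) If $\psi=\gamma^{2d/(2d+1)}$, use (iii). Otherwise, since $\gamma\le\delta$, $\psi$ equals the middle term of its definition. Take $t=(\gamma/\delta)^{2/(d-1)}\le1$, so that $\delta t^{d/2-1}=\gamma t^{-1/2}=\psi$. The inequality $\psi\le\gamma^{2d/(2d+1)}$ gives $t\ge\gamma^{2/(2d+1)}\ge n^{-1/d}$. Hence $t$ is allowed, and \eqref{ub} gives the claim.

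(ii) Take $t=\delta^{-1/(d^2+d-1)}\ge1$. Then $tn^{1/d}\le n$ and
\[
\delta t^{d-1}=\delta^{\frac{d+1}{d+2}}t^{-\frac1{d+2}}=\delta^{d^2/(d^2+d-1)} .
\]
If $tn^{1/d}\le N$, this quantity is at most $VN^{d-1}/n$, and we use \eqref{ub}. Otherwise it exceeds $VN^{d-1}/n$, and we use (iii).
\end{proof}

\section{Proof of Theorem 3}
\emph{Lower bound.} Put $f(K)=\min\{K^d/n,\ VK^{d/2-1}n^{-1/2}\}$. Let $K$ be the largest dyadic number at most $n^{1/d}/4$ with $f(K)\le W(nK)^{-1/2}$. It exists because $K=1$ qualifies. Let
\[
\rho=\lfloor nf(K)K^{1-d}\rfloor=\big\lfloor\min\{K,\ V(n/K^d)^{1/2}\}\big\rfloor\in[1,K].
\]
Take the $m=\rho K^{d-1}$ $K$-cubes in the first $\rho$ layers along mode $1$. Let $A=c(K^d/n)^{1/2}$, and consider the tensors $X_z=A\sum_Qz_Qb_Q$ for $z\in\{0,1\}^m$. By Lemma~\ref{l5},
\[
\TV(X_z)\lesssim A\rho\le cV,\qquad
\CTV(X_z)\lesssim A\rho K^{(d-1)/2}\le cf(K)\sqrt{nK}\le cW .
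\]
So $X_z\in\Kc(V,W)$ for small $c$. The squared distance between $X_z$ and $X_{z'}$ is of order $c^2/n$ times the Hamming distance. If $z$ and $z'$ differ in one coordinate, H1 and H2 bound the Kullback--Leibler divergence between the laws of the samples by $n\mu\overline\sigma^2A^2K^{-d}/2\le1$. Assouad's lemma \cite[Thm.~2.12]{Tsy} states that under this condition every estimator of $z$ has worst-case expected Hamming error $\gtrsim m$. Rounding an estimator to the nearest $X_z$ shows that the minimax risk is $\gtrsim m/n\gtrsim f(K)$.

If $2K>n^{1/d}/4$, then $f(K)\gtrsim\delta\ge\psi$. Otherwise, maximality gives $f(2K)>W(2nK)^{-1/2}$. With $t=Kn^{-1/d}$, it follows that
\[
f(K)\gtrsim\max\big\{\min\{t^d,\delta t^{d/2-1}\},\ \gamma t^{-1/2}\big\}\ge\psi .
\]
The last step uses the weighted geometric means
\[\max\{t^d,\gamma t^{-1/2}\}\ge\gamma^{\frac{2d}{2d+1}},\qquad
\max\{\delta t^{d/2-1},\gamma t^{-1/2}\}\ge\delta^{\frac1{d-1}}\gamma^{\frac{d-2}{d-1}} .\]

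\emph{Upper bound.} For $\gamma\le\delta$, use Theorem~\ref{t2}(i). For $\gamma>\delta$ we have $\psi=\delta$. Let $L$ be the largest dyadic number at most $n^{1/d}$. Restrict \eqref{est} to tensors that are constant on $L$-cubes, with $a=\infty$, $\lambda_g=0$ and equality in \eqref{H}. The proof of Theorem~\ref{t1} applies with $X_0=E_LX^*$. It does not need \eqref{G}, because $\Delta=E_L\Delta$.

With $b=N/L$, the jump of $X_0$ between adjacent cubes is an average of $X^*(x+be_k)-X^*(x)$ over one cube. This gives $\TV(X_0)\le V$. The shift estimate in the proof of Lemma~\ref{l4} gives $\|X_0-X^*\|_2^2\lesssim V/L$. The risk is therefore $\lesssim\Lambda^2\delta$.\qed

\section{Proofs of Theorem 4 and Proposition 2}
We first construct tensors that are weakly correlated with every tensor of small penalty.

\begin{lemma}\label{l6}
Let $K$ be dyadic.
\begin{enumerate}
\item[(a)] Let $V\le K\le N/4$ and $U=\{x:0\le x_1<\lfloor V\rfloor N/K\}$. There is $P$ with $\|P\|_\infty\lesssim1$, $\|P\|_2^2\ge V/K$, $\TV(P)\lesssim V$ and $\CTV(P)\lesssim\sqrt{VK}$, such that for all $X$
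\[|(X,P)|\le K^{-1}N^{1-d}\sum_{x\in U}|\nabla_1X(x)| .\]
\item[(b)] Let $4\le K\le n^{1/d}/4$, and let $m$ be an integer with $K\le m\le K^d$. There is $P$ with $\|P\|_\infty\lesssim\Lambda$, $\|P\|_2^2\gtrsim mK^{-d}$, $\TV(P)\lesssim mK^{1-d}$ and $\CTV(P)\lesssim\Lambda^{(d+1)/2}\sqrt{mK}$, such that for all $X$
\[|(X,P)|\lesssim\Lambda^2K^{-d}\sqrt{m/K}\ \CTV(X).\]
\end{enumerate}
\end{lemma}
\begin{proof}
(a) Put $r=N/(2K)$ and $Z(x)=2r\sum_{0\le j<\lfloor V\rfloor}g(x_1/r-2j-1)$. Let $P=\nabla_1^TZ$. The last inequality holds because $Z$ is supported in $U$ and $|Z|\le N/K$. Each summand of $Z$ rises by $2r$ in $r$ steps, so $\|P\|_2^2\ge4r\lfloor V\rfloor/N\ge V/K$. Smoothness gives $|P|\lesssim1$ and $|\nabla_1P|\lesssim1/r$, and both vanish outside a fraction $\lesssim V/K$ of the entries. This bounds TATV. Since $P$ depends only on $x_1$, its gradient has just one nonzero singular value. Thus $\CTV(P)=N\|\nabla_1P\|_2\lesssim\sqrt{VK}$.

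(b) Take independent uniform positions $w_i$ and signs $\varepsilon_i$, and set
\[
Z=(N/K)^d\sum_{i=1}^m\varepsilon_i(u_{w_i}^{2K}-u_{w_i}^K).
\]
Including the prefactor, each summand is supported in one $K$-cube, is bounded by $2^d$, has TATV $\lesssim K^{1-d}$, and has squared norm $s=(2^d-1)K^{-d}$. Hence $\TV(Z)\lesssim mK^{1-d}$, $\E\|Z\|_2^2=ms$ and $\|Z\|_2^2\le m^2s$.

We have $(X,Z)=K^{-d}\sum_i\varepsilon_i(E_{2K}X-E_KX)(w_i)$. By Lemma~\ref{l2}(a), $Z$ satisfies the last inequality of the statement with probability at least $1-m^{-2}$. Since $m\le K^d\le n$, with at least the same probability every $K$-cube contains $\lesssim\Lambda$ points, and then $\|Z\|_\infty\lesssim\Lambda$. The two exceptional events contribute at most $2s$ to $\E\|Z\|_2^2$. So some realization has both properties and $\|Z\|_2^2\ge(m-2)s$.

Let $P=Z_{K'}$ be given by Lemma~\ref{l4} with $K'=C\Lambda K$. For large $C$, $\|P-Z\|_2\le\|Z\|_2/2$. The same lemma bounds $\CTV(P)$. The other properties pass from $Z$ to any average of its shifts.
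\end{proof}

\begin{lemma}\label{l7}
There is a constant $c_*>0$ with the following property. Let $a=\infty$, and suppose that \eqref{oracle} holds with remainder $\varrho$. If $P\in\Kc(V,W)$, $\|P\|_2^2\ge\varrho$ and $(X,P)\le c_*R(X)$ for all $X$, then $\Risk\ge\|P\|_2^2/4$.
\end{lemma}
\begin{proof}
Take $X^*=P$ and $X_0=0$ in \eqref{oracle}. Then $\E R(\hat X)\le C\|P\|_2^2$. With $c_*=1/(2C)$ we get $\E(P-\hat X,P)\ge\|P\|_2^2/2$. Apply Cauchy--Schwarz.
\end{proof}

Lemma~\ref{l7} will handle large penalties. The next lemma shows that a small TCTV penalty fits the noise in a way that also harms the unobserved entries.

\begin{lemma}\label{l8}
There is a constant $c_2>0$ with the following property. Let $a=\infty$, $\lambda_h=0$, $\lambda_g>0$ and $X^*=0$. Let $K$ be the largest dyadic number at most $\min\{n^{1/d}/4,\ c_2/(n\lambda_g^2)\}$. If this minimum exceeds a sufficiently large constant, then $\E\|\hat X\|_2^2\gtrsim\Lambda^{-4d}K^d/n$.
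\end{lemma}
\begin{proof}
Put $\tau=(K^d/n)^{1/2}\le1$ and $S(X)=n^{-1}\sum_i\xi_iX(w_i)$. By H1, for $X\in\Bx$,
\begin{equation}\label{gain}
S(X)-\tfrac12\overline\sigma^2\|X\|_\infty^2\le\Phi(0)-\Phi(X)\le S(X).
\end{equation}

\emph{Step 1: fitting the noise lowers the objective.} For each $K$-cube $Q$, $\E S(b_Q)^2\asymp(nK^d)^{-1}$. Since $K^d\le n$, also $\E S(b_Q)^4\lesssim(nK^d)^{-2}$. H\"older's inequality gives $\E|S(b_Q)|\ge c'(nK^d)^{-1/2}$ for a constant $c'>0$. Let
\[Z=c\tau\sum_Q\operatorname{sign}(S(b_Q))\,b_Q .\]
Then $\E S(Z)\ge cc'\tau^2$. By Lemma~\ref{l5},
$\lambda_g\CTV(Z)\lesssim c\tau^2\lambda_g\sqrt{nK}\le c\sqrt{c_2}\,\tau^2$.
Choose $c$ and $c_2$ small and compare $\hat X$ with $Z$ in \eqref{est}. By \eqref{gain}, for a constant $c_3>0$,
\begin{equation}\label{fit}
\E[S(\hat X)-\lambda_g\CTV(\hat X)]\ge c_3\tau^2 .
\end{equation}

\emph{Step 2: a bound valid for every $\lambda_g>0$.} For each distinct observed position $w$, let $D_w$ be the periodic $\ell_\infty$ distance to the nearest other observed position, with $D_w=N/2$ if there is none. Place at $w$ a bump with coefficient $\hat X(w)$, whose radius is the largest element of $\{\frac12,1,2,4,\dots\}$ not exceeding $D_w/2$. The supports are disjoint. The sum of the bumps therefore lies in $\Bx$ and agrees with $\hat X$ on the sample. By minimality, its TCTV is at least $\CTV(\hat X)$.

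By H2, the expected number of bumps of radius $N/(2M)$ is $\lesssim\min\{n,n^2M^{-d}\}$. Apply Lemma~\ref{l5} to each radius and use Jensen's inequality:
\begin{equation}\label{interp}
\E\,\CTV(\hat X)\lesssim\sum_{M\text{ dyadic}}\big(M\min\{n,n^2M^{-d}\}\big)^{1/2}\lesssim n^{\frac{d+1}{2d}} .
\end{equation}

\emph{Step 3: conclusion.} Fix a small constant $\epsilon>0$. Let $L$ be the smaller of $N$ and the first dyadic number above $C\epsilon^{-2}\Lambda^4K$. Then $L\le n$ for large $n_0$. By Lemma~\ref{l2}(a) and (c), with probability at least $1-n^{-2}$,
\[
S(\hat X)\le\epsilon(nK)^{-1/2}\CTV(\hat X)+\Gamma_L\|\hat X\|_2 .
\]
If the minimum defining $K$ is its second entry, then $\lambda_g\ge(c_2/(2nK))^{1/2}$. The first term on the right is then at most $\lambda_g\CTV(\hat X)$. Otherwise $K\asymp n^{1/d}$ and $\tau\asymp1$, and by \eqref{interp} that term has expectation at most $c_3\tau^2/4$. The exceptional event contributes at most $C/n\le c_3\tau^2/4$ to $\E S(\hat X)$, since $K$ is large. In both cases \eqref{fit} yields
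\[
\tfrac12c_3\tau^2\le\E[\Gamma_L\|\hat X\|_2]\lesssim\Lambda^{2d}\tau\,(\E\|\hat X\|_2^2)^{1/2}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(i)]
Let $C_1$ be a large constant and then $A$ a small constant. Let $K$ be the first dyadic number above $(C_1/A)\max\{V,nN^{1-d}\}$. Both entries of the maximum are at most $n^{1/d}$. So $K\le2C_1n^{1/d}/A$, which is at most $N/4$ for small $c_0$. Take $P$ and $U$ from Lemma~\ref{l6}(a), and set $X^*=AP$. Then $\CTV(X^*)\lesssim(AC_1Vn^{1/d})^{1/2}$, so $X^*\in\Kc(V,W)$ for small $A$.

With probability at least $1/2$, at most $2\mu nV/K$ samples lie in $U$. Let $X'$ be obtained from $\hat X$ by setting the unobserved entries in $U$ to zero. The loss is unchanged, so $\TV_a(\hat X)\le\TV_a(X')$. Only differences with an endpoint in $U$ have changed. Among these, a nonzero difference of $X'$ touches a sample in $U$ or crosses the boundary of $U$. Moreover, $ct\le\TL_a(t)\le C$ on $[0,2\alpha]$, uniformly in $a$. Therefore
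\[
N^{1-d}\sum_{x\in U}|\nabla_1\hat X(x)|\le C\big(1+nN^{1-d}V/K\big)\le C(1+AV/C_1)\le AV/2,
\]
provided that $C_1\ge4C$ and $V_0\ge4C/A$. Lemma~\ref{l6}(a) gives $(\hat X,P)\le\frac A2\|P\|_2^2$. Hence $\|\hat X-X^*\|_2^2\ge A^2V/(4K)\gtrsim\min\{1,VN^{d-1}/n\}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(ii)]
Let $K$ be the largest dyadic number at most $(n\theta)^{1/d}/4$. Since $\theta\ge n^{-3/5}$, $K$ grows at least as a fixed power of $n$. Let $m=\lceil\max\{\theta K^d,K\}\rceil$, take $P$ from Lemma~\ref{l6}(b), and set
\[P_0=c\Lambda^{-d}(\theta K^d/m)^{1/2}P .\]
The definition of $\theta$ gives $\theta K\le V$ and $\sqrt\theta K^{(d+1)/2}\le W$. Thus
\[
\|P_0\|_\infty\lesssim c,\qquad
\TV(P_0)\lesssim c\max\{\theta K,\sqrt{\theta K}\}\le cV,\qquad
\CTV(P_0)\lesssim c\sqrt\theta K^{(d+1)/2}\le cW .
\]
So $P_0\in\Kc(V,W)$ for small $c$. Also $\|P_0\|_2^2\gtrsim\Lambda^{-2d}\theta$ and $|(X,P_0)|\lesssim(nK)^{-1/2}\CTV(X)$.

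Let $L$ be the largest dyadic number at most $K/\Lambda^3$, so that $L^d/n\asymp\Lambda^{-3d}\theta$. If $\lambda_g\ge C_0\Lambda^2(nL)^{-1/2}$, then Theorem~\ref{t1} holds with $\varrho=L^d/n$. For large $n_0$, Lemma~\ref{l7} applies to $P_0$ and gives risk $\gtrsim\Lambda^{-2d}\theta$. Otherwise the scale in Lemma~\ref{l8} is $\gtrsim L/\Lambda^4$. That lemma gives risk $\gtrsim\Lambda^{-8d}L^d/n\gtrsim\Lambda^{-11d}\theta$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t4}(iii)]
Theorem~\ref{t1} holds with $\varrho=1/n$. Let $K$ be the first dyadic number above either
\[
\max\{V,\ C/\lambda_h\}\qquad\text{or, when }\lambda_g>0,\qquad
\max\big\{V,\ (C\Lambda^2V/\lambda_g^2)^{1/(d+2)}\big\}.
\]
For each choice we claim that $\Risk\gtrsim\Lambda^{-2}V/K$. If $K>n^{1/d}/4$, this follows from Theorem~\ref{t3}, because $\psi=\delta$. Otherwise, for the first choice use $cP$ with $P$ from Lemma~\ref{l6}(a). For the second use $cP/\Lambda$ with $P$ from Lemma~\ref{l6}(b) and $m=\lceil VK^{d-1}\rceil$.

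Both tensors lie in $\Kc(V,\infty)$. Their squared norms are $\gtrsim\Lambda^{-2}V/K$, and so exceed $1/n$ for large $n_0$. Their normalized inner products with $X$ are $\lesssim K^{-1}\TV(X)$ and $\lesssim\Lambda\sqrt VK^{-(d+2)/2}\CTV(X)$, respectively. For large $C$, Lemma~\ref{l7} proves the claim. Combining the two choices,
\[
\Risk\gtrsim\Lambda^{-3}\min\big\{1,\ \lambda_hV+(\lambda_g^2V^{d+1})^{1/(d+2)}\big\}.
\]
If $L=N$, then \eqref{H} gives $\lambda_hV\ge VN^{d-1}/n$. If $L<N$, put $t=Ln^{-1/d}$. By \eqref{G} and \eqref{H}, the sum is at least
$\delta t^{d-1}+\delta^{\frac{d+1}{d+2}}t^{-\frac1{d+2}}$. One term increases in $t$ and the other decreases, and they meet at the value $\delta^{d^2/(d^2+d-1)}$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p2}]
Let $X^*(x)=\alpha$ if $(x_1-x_2)\bmod N<N/2$, and $X^*(x)=0$ otherwise. Then $\TV(X^*)=4\alpha\le V_0$. With probability at least $1/2$, the samples have distinct first coordinates. On this event define vectors $u,v$ by $u((w_i)_1)=\hat X(w_i)$ and $v((w_i)_2)=1$, with all other entries zero. The tensor $X'(x)=u(x_1)v(x_2)$ lies in $\Bx$ and agrees with $\hat X$ on the sample. It has $\TV_a(X')\lesssim n^2/N$. Its gradient slices have at most two nonzero singular values in total, so $\CTV_a(X')\le2(1+a)$. Since $R_a(\hat X)\le R_a(X')$, either $\TV(\hat X)\lesssim n^2/N$ or $\CTV_a(\hat X)\le2(1+a)$.

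In the first case, averaging over all shifts gives $\|\hat X-E_1\hat X\|_1\le\TV(\hat X)\le\alpha/4$. Every constant tensor is at $\|\cdot\|_1$-distance at least $\alpha/2$ from $X^*$. So $\|\hat X-X^*\|_2\ge\alpha/4$.

In the second case, let $k=\lfloor2+2a/\alpha\rfloor+1\le N/4$. Let $\Pi$ project mode $1$ onto the frequencies $1,3,\dots,2k-1$. The circulant matrix $\Pi(\nabla_1X^*)^{[0]}$ has $k$ singular values equal to $2\alpha$. By \eqref{dual},
$\|\Pi(\nabla_1(\hat X-X^*))^{[0]}\|\le4\pi k\|\hat X-X^*\|_2$.
If the right side were at most $\alpha$, then $(\nabla_1\hat X)^{[0]}$ would have $k$ singular values of size at least $\alpha$. This would give $\CTV_a(\hat X)\ge k(1+a)\alpha/(a+\alpha)>2(1+a)$, a contradiction. Hence $\|\hat X-X^*\|_2>\alpha/(4\pi k)\gtrsim(1+a)^{-1}$.
\end{proof}

\end{document}
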